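\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\def\ve{\varepsilon}
\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}

\title{Optimal estimation based on unmatched samples\\ from one Poisson--Dirichlet population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $s$ samples of $n$ elements are drawn from one population and that each is reduced to its partition, so that species cannot be matched across samples.
For a Poisson--Dirichlet population with parameter $\theta$, we prove that the Fisher information is asymptotic to
$\theta^{-2}\min\{n,\ \theta\log n+(2\theta\log s)^{1/2}\}$
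as $n\to\infty$, uniformly in $s$, and we give an efficient estimator in closed form.
For the two-parameter distribution, we determine the optimal rate of estimation of the discount parameter $\alpha$ up to a constant factor, however $s$ grows.
The inverse square of this rate passes through four regimes, from $n^\alpha$ to $n^{1+2\alpha}$.
\\

\noindent MSC-2020. primary: 62F12. secondary: 62B15, 60G09, 92D10.\\
key words and phrases: Bayesian nonparametrics; Ewens--Pitman partition; Fisher information; Minimax rate; Repeated samples.
\end{abstract}

\section{Introduction}
Take a population ${\sf N}(M,1)$ whose mean $M$ was itself generated from ${\sf N}(\mu,1)$, and draw $s$ samples of size $n$.
If $M$ is generated afresh for every sample, the Fisher information for $\mu$ is $ns/(1+n)$.
If the samples share one $M$, it is $ns/(1+ns)$.
In either case each observer may report only the sample mean, because the sufficient statistic of the pooled data can be rebuilt from the separate ones.

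This fails for species data.
Under the Poisson--Dirichlet model \citep{K}, the partition of a sample into species is sufficient for the diversity parameter $\theta$.
However, separate partitions do not determine the pooled one, since they do not say which block of one sample is which block of another.
\cite{TM} compared $s$ partitions from independent populations with one pooled partition, and found that either can be the more informative.
They pointed out that partitions from a common population are dependent, and concluded that it matters whether the directing measure is shared.
Their calculation does not cover such dependent partitions, whose likelihood involves a sum over all matchings of the blocks.

We determine the information in this remaining case.
Let $X_i$ be the number of blocks in the $i$-th partition, let $X^*=\max_iX_i$, and let $B_k=\#\{i:X_i\ge k\}$.
We prove that the Fisher information is asymptotic to $K/\theta^2$, where
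\begin{equation}\label{defK}
K=\min\left\{n,\ \theta\log n+\sqrt{2\theta\log s}\right\},
\end{equation}
and that it is attained by
\begin{equation}\label{est}
\hat\theta=\frac{X^*}{\log(nB_{X^*-1}/B_{X^*})}
\end{equation}
(Theorems \ref{thest} and \ref{thinfo}).
In particular, to first order, polynomially many samples are worth no more than one.

The two-parameter distribution \citep{PY} behaves differently.
For $0<\alpha<1$, put $L=1+\log s$, $N=n^\alpha$ and
\begin{equation}\label{defR}
\begin{gathered}
m=\min\left\{n,\frac{L}{\log(e+L/N)}\right\},\qquad
\beta=\min\{L,\log(e+N/L)\},\\
\cR=\cR_\alpha=m^{2\alpha}\max\{m,N\beta^{-\alpha}\}.
\end{gathered}
\end{equation}
We prove that $\cR^{-1/2}$ is the optimal rate for estimating $\alpha$ (Theorems \ref{thlow} and \ref{thup}).
Here any growth of $s$ improves on the rate of one sample, and sufficiently many partitions of size $n$ give the rate $n^{-1/2-\alpha}$.

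\section{Sampling from one Poisson--Dirichlet population}

\subsection{Sampling procedures}
We distinguish three procedures, of which the first two are those of \cite{TM}.
\begin{itemize}
\item \textbf{Sample (i)}\\
There are $s$ independent populations, and the partition of $n$ draws from each is recorded.
\item \textbf{Sample (ii)}\\
There is one population, and the partition of $ns$ draws is recorded.
\item \textbf{Sample (iii)}\\
There is one population, with frequencies $P=(P_1\ge P_2\ge\cdots)$.
Given $P$, we draw $s$ independent samples of size $n$ and record their partitions $\Pi=(\Pi_1,\ldots,\Pi_s)$ of $\{1,\ldots,n\}$.
\end{itemize}
In the one-parameter model, denote their Fisher information by $\cI_1,\cI_2,\cI_3$.
The formula of \cite{E} gives $\cI_1=s\ell_n(\theta)/\theta$ and $\cI_2=\ell_{ns}(\theta)/\theta$, where $\ell_n(\theta)=\sum_{i=0}^{n-1}i/(\theta+i)^2$.

Repeated samples from one population go back to \cite{F}, who considered the variability of the $X_i$.
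This variability and the joint behavior of subsamples were studied by \cite{ERLW}, \cite{BT} and \cite{SJMT}.
In a continuous-time version, \cite{SJT} observed that an estimator based on the average of the $X_i$ is inconsistent as $s\to\infty$.
For a single partition in the two-parameter model, \cite{KMK} showed that the information for $\alpha$ is of order $n^\alpha$ and found the limit law of the maximum likelihood estimator.
We know of no earlier determination of the information, or of the optimal rate, for Sample (iii) with growing $s$.

\begin{rem}
Sample (iii) arises when repeated surveys release only their size indices (frequencies of frequencies), or when pseudonyms are renewed after every $n$ records.
\end{rem}

\begin{rem}
Several of our tools have precedents.
Moment matching and polynomial extrapolation are standard for a single sample \citep{VV,WY}, and \cite{JPW} use complex analysis for such extrapolation.
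That matching power sums makes sums of indicators close in distribution appears in \cite{DP}.
Integration by parts in the sizes of Poisson jumps goes back to \cite{B}.
\end{rem}

\subsection{Poisson representations}
Throughout, the parameters are fixed, $n\to\infty$, and $s=s_n\ge1$ is an arbitrary sequence.
All limits are therefore uniform in $s$.
The letters $c,C$ denote positive constants independent of $n$ and $s$.

Let $\cN$ be a unit rate Poisson process with arrival times $t_1<t_2<\cdots$.
In both models $P_k=x_k/T$, where $\eta=\{x_k\}$ is a collection of \emph{atoms} and $T=\sum_kx_k$.
For the parameter $\theta>0$, the atoms are defined by $\theta\int_{x_k}^\infty e^{-x}x^{-1}dx=t_k$, so $\eta$ is a Poisson process with intensity $\theta e^{-x}dx/x$ \citep{K}.
For the parameters $0<\alpha<1$ and $\theta>-\alpha$, one takes $x_k=t_k^{-1/\alpha}$ and tilts the probability by $T^{-\theta}/E[T^{-\theta}]$ \citep{PY}.
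Before tilting,
\begin{equation}\label{stable}
E[T^{-r}]=\Gamma(1-\alpha)^{-r/\alpha}\,\Gamma(1+r/\alpha)/\Gamma(1+r)\qquad(r>-\alpha).
\end{equation}
Multiplying all atoms by a constant does not change the model.

Given $\eta$, the law $Q$ of $\Pi_1$ assigns to a partition with block sizes $n_1,\ldots,n_k$ the probability
\begin{equation}\label{paint}
T^{-n}\sum_{j_1,\ldots,j_k\ {\rm distinct}}x_{j_1}^{n_1}\cdots x_{j_k}^{n_k}.
\end{equation}
We use three elementary properties of this formula.
The sums in \eqref{paint} are polynomials in the power sums $\sum_jx_j^i$, $1\le i\le n$.
For complex $x_j$, their moduli add up, over all partitions, to at most $(\sum_j|x_j|)^n$.
Finally, adding atoms of total mass $T'$ changes $Q$ by at most $2nT'/(T+T')$ in $\ell^1$ norm.

\subsection{Hiding a small atom}
Both of our upper bounds on information rest on the same fact: the motion of a small atom can be almost cancelled by moving larger atoms.

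Let $J_1,\ldots,J_q$ $(q\ge1)$ be disjoint compact intervals to the right of a point $y\ge0$.
For $x_k\in J_k$, put
\[
\cD=\frac{\partial}{\partial y}-\sum_{k=1}^q l_k\frac{\partial}{\partial x_k},\qquad
l_k=\prod_{j\ne k}\frac{y-x_j}{x_k-x_j}.
\]
Let $\omega_k$ be a $C^1$ probability density on $\mathbb R$ supported in $J_k$, and put
\[
\Lambda_k=\sup_{x_1\in J_1,\ldots,x_q\in J_q}\prod_{j\neq k}\left|1-\frac{x_k}{x_j}\right|^{-1},\qquad
\kappa_k=\left(\int\frac{\omega_k'^2}{\omega_k}\right)^{1/2}+\sum_{j\ne k}\frac1{{\rm dist}(J_j,J_k)}.
\]

\begin{lem}\label{hide}
(1) Let each $J_k$ carry $M_k\ge1$ points with density $\omega_k$, all points being independent, and let $x_k$ be the first of them.
If $F$ is a symmetric $C^1$ function of $y$ and these points, and $|F|\le1$, then
\[
\left|E\left[\frac{\partial F}{\partial y}\right]\right|\le\sum_{k=1}^q\frac{\Lambda_k\kappa_k}{\sqrt{M_k}}+\sup|\cD F|.
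\]
(2) The operator $\cD$ annihilates $y^i+\sum_kx_k^i$ for $1\le i\le q$.\\
(3) Let $H$ be a symmetric entire function of $q+1$ variables with values in a Banach space, and let $x_1,\ldots,x_q\le\varrho/2$.
Suppose that $\|H\|\le H^*$ whenever the arguments have modulus at most $\varrho$ and sum $y+\sum_kx_k$.
Then
\[
\|\cD H(y,x_1,\ldots,x_q)\|\le\frac{2H^*}{\varrho}\prod_{k=1}^q\frac{2x_k}{\varrho}.
\]
\end{lem}

\begin{proof}
(1) Integration by parts gives $E[l_k\,\partial F/\partial x_k]=-E[Fh(x_k)]$, where $h=\partial l_k/\partial x_k+l_k\omega_k'/\omega_k$.
Given the points outside $J_k$, the variable $h(x_k)$ has mean zero and $L^2$ norm at most $\Lambda_k\kappa_k$.
By symmetry it may be replaced by the average of $h$ over the $M_k$ points in $J_k$.
The Cauchy--Schwarz inequality gives the claim.

(2) This is Lagrange interpolation of $z^{i-1}$.

(3) Let $\Omega(z)=(z-y)\prod_k(z-x_k)$.
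For $|t|<(\varrho/2)^{q+1}$, the roots of $\Omega+t$ lie in $|z|<\varrho$ and their sum does not depend on $t$.
By symmetry, the value of $H$ at these roots is holomorphic in $t$.
At $t=0$ a root $z$ has velocity $-1/\Omega'(z)$, and $\Omega'(y)/\Omega'(x_k)=-l_k$.
The derivative at $t=0$ is therefore $-\cD H/\Omega'(y)$.
Now apply Cauchy's estimate and $|\Omega'(y)|\le\prod_kx_k$.
\end{proof}

\section{The Fisher information of unmatched samples}
This section treats the one-parameter model.
Note that $K\ge\theta\log n$ for large $n$.
Put $V=(\cN(K)-K)/\sqrt K$.

\subsection{The estimator}

\begin{thm}\label{thest}
Under Sample (iii), $X^*/K\to1$ in probability, and the estimator \eqref{est} satisfies
\[
\sqrt K\,(\hat\theta/\theta-1)=V+o_p(1).
\]
In particular, $\sqrt{X^*}(\hat\theta/\theta-1)\Rightarrow{\sf N}(0,1)$.
\end{thm}

\begin{proof}
Almost surely, as $k\to\infty$,
\[
t_k\sim k,\quad t_{k+1}-t_k=O(\log k),\quad \log\frac1{P_k}=\frac{t_k}\theta+O(1),\quad \sum_{j\ge k}P_j=O(kP_k).
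\]
The last relation follows from the Borel--Cantelli lemma, since the variables $\sum_{j\ge k}e^{-(t_j-t_k)/\theta}$ are identically distributed with mean $1+\theta$.
We condition on such a realization until the last step.

First, let $\pi_k=\pr(X_1\ge k\mid P)$.
We claim that
\begin{equation}\label{ratio}
\frac{\min(1,nP_k)}{8k^2}\le\frac{\pi_k}{\pi_{k-1}}\le\min\Big(1,\ n\sum_{j\ge k}P_j\Big)\qquad(2\le k\le n).
\end{equation}
If $X_1\ge k$, then some draw has rank at least $k$ and the other draws contain at least $k-1$ species.
This gives the upper bound.
For the lower bound, let $u=\max(1,\lfloor n/(2k)\rfloor)\ge n/(4k)$.
A sample with at least $k-1$ species retains at least $k-1$ after deletion of $u$ random draws with probability at least $1-(k-1)u/n\ge1/k$.
Hence the first $n-u$ draws contain at least $k-1$ species with probability at least $\pi_{k-1}/k$.
If they contain exactly $k-1$, the unseen mass is at least $P_k$, and the last $u$ draws add a species with probability at least $\min(1,uP_k)/2$.
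This proves \eqref{ratio}.
Consequently, uniformly for $2\le k\le\min(n,2K)$,
\begin{align}
\log(\pi_{k-1}/\pi_k)&=(t_k/\theta-\log n)_++O(\log K),\label{step}\\
\log(1/\pi_k)&=(k-\theta\log n)_+^2/(2\theta)+o(K^2).\label{tail}
\end{align}

Next, we locate $X^*$.
There are $(1+o(1))\theta\log n$ species with $nP_j\ge\log n$, and the first sample misses each with probability at most $1/n$.
Thus, with probability tending to one,
\begin{equation}\label{seen}
X^*\ge(1-o(1))\theta\log n,\qquad nP_{X^*+1}<\log n.
\end{equation}
Fix $0<\gamma<1/2$.
If $k=\lceil(1+\gamma)K\rceil\le n$, then $k-\theta\log n\ge\sqrt{2\theta\log s}+\gamma K$, so $s\pi_k\to0$ by \eqref{tail}.
Now take $k=\lfloor(1-\gamma)K\rfloor$.
If $\sqrt{2\theta\log s}\ge\gamma K/2$, then $(k-\theta\log n)_+\le\sqrt{2\theta\log s}-\gamma K/2$, so $s\pi_k\to\infty$.
Otherwise $\theta\log n\ge(1-\gamma/2)K$, and \eqref{seen} gives $X^*\ge k$.
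Hence $X^*/K\to1$ in probability.

Finally, $B_k$ is binomial with mean $s\pi_k$.
With probability $1-O(1/K)$, every $k\le2K$ with $B_k>0$ satisfies
\[
K^{-2}\le B_k/(s\pi_k)\le K^2.
\]
Indeed, the upper bound follows from Markov's inequality.
The lower bound is automatic if $s\pi_k\le K^2$, and follows from Chebyshev's inequality otherwise.
Also, \eqref{seen} gives $t_{X^*}/\theta\ge\log n-O(\log K)$.
By \eqref{step}, the denominator of \eqref{est} is therefore $t_{X^*}/\theta+O_p(\log K)$.
Removing the conditioning, we obtain
\[
\frac{\hat\theta}\theta-1=\frac{\cN(t_{X^*})-t_{X^*}+O_p(\log K)}{K(1+o_p(1))}.
\]
Since $t_{X^*}/K\to1$ in probability, Doob's maximal inequality on $[(1-\gamma)K,(1+\gamma)K]$, with $\gamma$ arbitrarily small, shows that the numerator is $\sqrt K(V+o_p(1))$.
\end{proof}

\subsection{The information}
We now show that atoms well below $e^{-K/\theta}$ are invisible.
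Let $\eta_j$ be the collection of atoms in $(0,e^{-j}]$.

\begin{prop}\label{mix}
Fix $0<\gamma<1$.
For large $n$, every $j\ge(1+\gamma)K/\theta$ and every function $g$ with $|g|\le1$,
\[
\var\big(E[g(\Pi)\mid\eta_j]\big)\le Ce^{-cj},
\]
where $c$ and $C$ depend only on $\theta$ and $\gamma$.
\end{prop}

\begin{proof}
Fix a small $\ve>0$, depending on $\theta$ and $\gamma$, and put
\[
\varrho=e^{-\ve j}/n,\qquad b=\varrho/(2e),\qquad w=(1-2\ve)j-\log n.
\]
Note that $j-K/\theta\ge\gamma j/2$.
For large $n$, it follows that $w\ge n/\theta+\gamma j/4$ if $K=n$, and $w\ge\sqrt{2(\log s)/\theta}+\gamma j/4$ otherwise.
Since $w\le j$,
\begin{equation}\label{slack}
n\le(1-\gamma/4)\theta w\qquad\text{or}\qquad\log s\le(1-\gamma/4)^2\theta w^2/2.
\end{equation}

Consider the intervals $J_k=be^{-k\ve}[1,e^{\ve(1-\ve)}]$ for $1\le k\le w/\ve$.
They lie between $e^{-(1-\ve)j}/(2e)$ and $b$.
We can choose dilates $\omega_k$ of one $C^1$ density with finite $\int\omega'^2/\omega$, supported in $J_k$, such that
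\[
\mu\omega_k(x)\le\theta e^{-x}/x,\qquad\mu=\theta\ve(1-3\ve).
\]
Split $\eta$ into independent Poisson processes with intensities $\mu\omega_k$ and a remainder.
Let $M_k$ be the size of the $k$-th process and $\cO=\{k:M_k\ge1\}$.
Let $\mathcal G$ be the event that some atom exceeds $e^{-\ve j}$, that $\cO\ne\emptyset$, and that
\[
|\cO|\ge n\qquad\text{or}\qquad\sum_{k\in\cO}(k-1)\ve\ge\log s.
\]
The two left-hand sides have means $\theta w(1+O(\ve))$ and $\theta w^2(1+O(\ve))/2$.
The probability that no atom exceeds $e^{-\ve j}$ is $O(e^{-\theta\ve j})$.
Hence \eqref{slack} and Hoeffding's inequality give $\pr(\mathcal G^c)\le Ce^{-cj}$.
The event $\mathcal G$ is independent of $\eta_j$.

Put $F(\eta)=E[g(\Pi)\mid\eta]$.
On $\mathcal G$, condition on the remainder and on the $M_k$, and apply Lemma \ref{hide} to the $q=|\cO|$ occupied intervals and an atom $y\le e^{-j}$.
Points that are $i$ intervals apart have ratio at most $e^{-i\ve^2}$.
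Thus
\[
\Lambda_k\le\prod_{i\ge1}(1-e^{-i\ve^2})^{-2}\le C,\qquad\kappa_k\le Cje^{(1-\ve)j}.
\]
If $q\ge n$, then $\cD F=0$ by part (2).
Otherwise apply part (3) to $H=T^nQ$.
As $T\ge n\varrho$, we may take $H^*=(T+(q+1)\varrho)^n\le T^ne^{q+1}$.
Since $\cD T=0$,
\[
|\cD F|\le s\|\cD Q\|_1\le\frac sb\prod_{k\in\cO}\frac{x_k}b\le\frac1b\le Ce^{(1-\ve)j}.
\]
By part (1), the conditional mean of $\partial F/\partial y$ is at most $Cj^2e^{(1-\ve)j}$ in modulus, whatever the other small atoms are.

Shrink the atoms of $\eta_j$ to zero one at a time, using the continuity of $Q$ to pass to the limit.
If $T_j$ is their total mass, we find that $E[F\mid\eta_j]$ differs from a constant by at most $Ce^{-cj}+Cj^2e^{(1-\ve)j}T_j$.
The claim follows from $E[T_j^2]\le Ce^{-2j}$.
\end{proof}

\begin{thm}\label{thinfo}
The score $\dot l_\theta$ of Sample (iii) satisfies $\theta\dot l_\theta/\sqrt K-V\to0$ in $L^2$.
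Consequently,
\[
\cI_3\sim\frac1{\theta^2}\min\left\{n,\ \theta\log n+\sqrt{2\theta\log s}\right\},
\]
and $\hat\theta$ is efficient: $\hat\theta-\theta=\dot l_\theta/\cI_3+o_p(\cI_3^{-1/2})$.
\end{thm}

\begin{proof}
First fix $n$, $s$ and a value of $\Pi$, and let $F(\eta)$ be its conditional probability.
Then
\begin{equation}\label{russo}
\frac{\partial}{\partial\theta}E[F]=\int_0^\infty E[F(\eta\cup\{x\})-F(\eta)]\frac{e^{-x}}x\,dx.
\end{equation}
To see this, delete the atoms below a positive level and set $F(\emptyset)=0$.
The formula, with the integral cut at that level, then follows by differentiating the Poisson series.
An atom above $\sqrt x$ exists with probability $1-O(x^{\theta/2})$.
So the expectation in the integrand is $O(x^c)$ near zero, uniformly in the level and locally uniformly in $\theta$, and the level can be sent to zero.

Let $W_j$ be the number of atoms above $e^{-j}$, minus its mean.
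By \eqref{russo} and the Mecke formula \citep[Theorem 4.1]{LP}, for every integer $J$,
\[
\theta\dot l_\theta=E[W_J\mid\Pi]+\sum_{j\ge J}E[W_{j+1}-W_j\mid\Pi].
\]
Take $J=\lceil(1+\gamma)K/\theta\rceil$.
The variable $W_{j+1}-W_j$ is centered, bounded in $L^4$ and a function of $\eta_j$.
By Proposition \ref{mix} and duality, the $j$-th summand has $L^1$ norm at most $Ce^{-cj}$.
H\"older's inequality gives such a bound in $L^2$ as well, so the sum tends to zero in $L^2$.
Moreover, $\|W_J-\sqrt KV\|_2^2=\gamma K+O(1)$.
Since $\gamma$ is arbitrary,
\[
\theta\dot l_\theta/\sqrt K-E[V\mid\Pi]\to0\quad\text{in }L^2.
\]
By Theorem \ref{thest}, $V$ differs from a function of $\Pi$ by $o_p(1)$.
Truncating that function and using the $L^4$ boundedness of $V$, we see that the $L^2$ distance from $V$ to the functions of $\Pi$ tends to zero.
This distance is $\|V-E[V\mid\Pi]\|_2$, which proves the first assertion.
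The others follow from $E[V^2]=1$ and Theorem \ref{thest}.
\end{proof}

\section{The two-parameter distribution}
Let $0<\alpha<1$ and $\theta>-\alpha$.
The laws of $P$ for different $\theta$ are equivalent, so only $\alpha$ can be estimated consistently.
From \eqref{defR}, we have $cN\le\cR\le n^3$ and
\begin{equation}\label{cases}
\begin{aligned}
&m\asymp L,&&\cR\asymp(nL^2/\beta)^\alpha&&\text{if }L\le N,\\
&m\ge cN,&&\cR\asymp m^{1+2\alpha}&&\text{if }L>N.
\end{aligned}
\end{equation}

\subsection{The lower bound}

\begin{thm}\label{thlow}
If $a=a_n$ satisfies $\sqrt{\cR}\,(a-\alpha)\to0$, then the total variation distance between the laws of $\Pi$ under $(a,\theta)$ and $(\alpha,\theta)$ tends to zero.
\end{thm}

\begin{proof}
Choose $D$ with $D/\cR\to\infty$ and $(a-\alpha)^2D\to0$, and put
\[
\delta=D^{-1/\alpha},\qquad q_0=\min\left\{n,\left\lceil\frac{4L}{\log(e+L/N)}\right\rceil\right\}\asymp m.
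\]
By passing to subsequences, we may assume that $q_0=n$ always or that $q_0<n$ always.

\emph{Step 1: reductions.}
For the index $a$, use the Poisson process whose mean number of atoms above $x$ is $D(x/\delta)^{-a}$.
Since $D\delta^a\to1$, formula \eqref{stable} shows that $T^{-\theta}$ is uniformly integrable, with mean bounded away from zero.
It is therefore enough to compare the untilted laws of $(T,\Pi)$.

If $q_0=n$, put $Y=\Pi$.
Otherwise fix a large integer $A$, put $\nu=An$, and let $Y$ consist of the size indices of $As$ conditionally independent samples, in each of which an atom $x$ appears a Poisson$(\nu x)$ number of times.
On $\{T\ge1/A\}$, each sample has size at least $n$ with probability at least $1/2$.
So at least $s$ of them do, except with probability $O(1/A)$, and random subsampling then produces $\Pi$.
It suffices to compare the laws of $(T,Y)$ for each fixed $A$.
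Let $F(\eta)=E[g(T,Y)\mid\eta]$, where $|g|\le1$ and $g$ is smooth in $T$ and finitely supported in $Y$.
All bounds below are uniform in $g$.

Above $\delta$, both processes consist of a Poisson$(D)$ number of Pareto variables.
Their Hellinger distance is $O(|a-\alpha|\sqrt D)=o(1)$, so we may use the same atoms above $\delta$, with index $\alpha$, in both.
Couple the atoms below $\delta$ by $y\mapsto\delta(y/\delta)^{\alpha/a}$.
They all move in one direction, so the mean total displacement is
\[
D\delta\left|\frac a{1-a}-\frac\alpha{1-\alpha}\right|\le C|a-\alpha|D\delta.
\]
We move them one at a time.
It then suffices to find an event $\mathcal G$, independent of them, with $\pr(\mathcal G)\to1$ and
\begin{equation}\label{goal}
\left|E\left[1_{\mathcal G}\frac{\partial F}{\partial y}\right]\right|\le\frac C{\delta\sqrt D}.
\end{equation}
Here the expectation is over the atoms above $\delta$, while $y<\delta$ and the other small atoms are arbitrary.

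\emph{Step 2: the intervals.}
Take $J_k=\delta[k^2,(k+1/2)^2]$ for $1\le k\le k_0=2q_0$, and three extra intervals $\delta[2.5,2.6]$, $\delta[3,3.1]$ and $\delta[3.5,3.6]$.
In estimates, the extra intervals are given the index $k=1$.
As in Proposition \ref{mix}, split off Poisson processes with intensities $\mu_k\omega_k$, where now the $\omega_k$ are affine images of one density and $\mu_k=cDk^{-1-2\alpha}$.
Call an interval occupied if the size $M_k$ of its process is positive.
We have $\mu_{k_0}\to\infty$ and $\kappa_k\le C/\delta$.

Let $\mathcal G$ require that the extra intervals and at least $q_0$ of the others be occupied.
This has probability tending to one by Markov's inequality.
We apply Lemma \ref{hide} to the occupied intervals, whose number $q$ satisfies $q_0\le q\le2q_0+3$.
Lemma \ref{lagr} in the Appendix shows that $\Lambda_k$, which depends only on the other intervals, has mean at most $Ck^{-4}$ given that the extra intervals are occupied.
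Also $E[M_k^{-1/2};M_k\ge1]\le C\mu_k^{-1/2}\le Ck^{3/2}D^{-1/2}$.
Thus the sum in Lemma \ref{hide}(1) contributes at most $C/(\delta\sqrt D)$.
If $q_0=n$, then $\cD F=0$, and \eqref{goal} follows.

\emph{Step 3: the bound on $\cD F$ when $q_0<n$.}
Put $\lambda_0=1+\beta/10$, $\varrho=\lambda_0/\nu$ and $b=\delta(k_0+1)^2$.
All the intervals lie below $b$.
Since $D/\cR\to\infty$ and now $m=L/\log(e+L/N)$,
\begin{equation}\label{small}
b/\varrho=o\big(\min\{1,(N/m)^{1/\alpha}\}\big)=o\big((e+L/N)^{-1/2}\big).
\end{equation}
The number of atoms in $[\varrho,2\varrho]$ is Poisson with mean $(1-2^{-\alpha})\varrho^{-\alpha}\to\infty$.
We add to $\mathcal G$ the requirement that it be at least $cN/\lambda_0$.

Regard laws of size indices as power series in $z_1,z_2,\ldots$, where $z_k$ marks a block of size $k$, and give them the $\ell^1$ norm of the coefficients.
One sample has law $\prod_{x\in\eta}f(\nu x)$, where
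\[
f(\lambda)=1+\sum_{k\ge1}e^{-\lambda}\frac{\lambda^k}{k!}(z_k-1).
\]
Divide the atoms in $[\varrho,2\varrho]$ into $q+1$ groups of at least $M\ge0$ atoms each, with $M+1\ge cN/(\lambda_0L)$.
Let $\sigma_0,\ldots,\sigma_q$ be the products of $f(\nu x)$ over these groups.

The law of each such atom dominates $\varpi_k(1+z_k)/2$, where $\varpi_k=e^{-2\lambda_0}\min(1,\lambda_0^k/k!)$.
Hence $\sigma_i$ is a mixture of probability laws multiplied by $((1+z_k)/2)^I$, where $I$ is binomial with parameters $(M,\varpi_k)$.
The largest coefficient of $((1+z)/2)^I$ is at most $(I+1)^{-1/2}$, and $E[(I+1)^{-1}]\le1/((M+1)\varpi_k)$.
Therefore
\[
\|\sigma_i(z_k-1)\|\le2\{(M+1)\varpi_k\}^{-1/2}.
\]
Sum over $k$, using $\sum_{k\ge1}(\lambda_0^k/k!)^{1/2}\le e^{\lambda_0}$.
For complex $|\lambda|\le\lambda_0$, we obtain
\[
\|\sigma_i(f(\lambda)-1)\|\le\ve_0:=\frac{4e^{3\lambda_0}}{\sqrt{M+1}}\le Ce^{2\beta/5}\min\{1,\sqrt{L/N}\}.
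\]
The definition of $\beta$ gives both $\ve_0\le C$ and $\ve_0\le Ce^L/\sqrt N$.

Let $H$ be the law of one sample as a function of $y$ and the $q$ selected atoms, minus its value when they all vanish.
Pair each of these $q+1$ variables with one $\sigma_i$.
On the polydisc of radius $\varrho$, this gives $\|H\|\le(1+\ve_0)^{q+1}-1\le\ve_0C^q$.
By Lemma \ref{hide}(3), $\cD T=0$ and \eqref{small}, for large $n$,
\[
|\cD F|\le As\|\cD H\|\le Ce^{2L}\frac n{\sqrt N}\left(\frac{Cb}\varrho\right)^{q_0}\le Cn^{1-\alpha/2}.
\]
Since $n\delta\to0$, the right-hand side is at most $C\delta^{\alpha/2-1}=C/(\delta\sqrt D)$.
This proves \eqref{goal}.
\end{proof}

\subsection{An estimator attaining the bound}

\begin{thm}\label{thup}
There is an estimator $\hat\alpha=\hat\alpha(\Pi)$, not depending on the parameters, such that $\sqrt{\cR_\alpha}\,(\hat\alpha-\alpha)=O_p(1)$, uniformly on compact subsets of $\{0<\alpha<1,\ \theta>-\alpha\}$.
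\end{thm}

\begin{proof}
We may assume $s\le n^n$, since discarding further samples changes $\cR$ by a bounded factor.
Put $\nu=ns^{-1/(2n)}/100$.
Then $\nu\ge\sqrt n/100$, and $\nu\asymp n$ if $L\le n$.
In all cases,
\begin{equation}\label{nu}
\log(e+L/\nu^\alpha)\le C\log(e+L/N).
\end{equation}

\emph{Step 1: definition.}
For a probability vector $p$, put
\begin{gather*}
\Psi_p(u)=\sum_j(1-e^{-up_j}),\qquad
\tau_p=\frac18\min\left\{1,\sqrt{\frac L{2\Psi_p(\nu)}}\right\},\\
G_p(t,\zeta)=\prod_j\left\{1+t\big(1-e^{-(1-\zeta)\nu p_j}\big)\right\}.
\end{gather*}
Writing $\Pi_{i,k}$ for the restriction of $\Pi_i$ to $\{1,\ldots,k\}$, put
\[
\hat G(t,\zeta)=\frac1s\sum_{i=1}^s\sum_{k=0}^ne^{-\nu}\frac{\nu^k}{k!}\prod_{\mathsf b\in\Pi_{i,k}}\left\{1+t(1-\zeta^{|\mathsf b|})\right\}.
\]
For an integer $A\ge3$, call $(a,p)$ \emph{$A$-admissible} if $a\in[1/A,1-1/A]$ and, for some $S\in[1/A,A]$,
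\begin{gather}
\big|\#\{j:p_j>x\}-Sx^{-a}\big|\le Ax^{-a/2}\big(1+|\log(\cR_ax^a)|\big)\quad(x>0),\label{typ}\\
|\hat G/G_p-1|\le As^{-1/4}\quad(|t|\le\tau_p,\ |\zeta|\le1/2).\label{fit}
\end{gather}
For each of the finitely many values of $\Pi$, choose an admissible pair with the least $A$, and let $\hat\alpha$ be its first coordinate.

\emph{Step 2: the true pair is admissible with $A=O_p(1)$.}
We have $\#\{j:P_j>x\}=\cN(Sx^{-\alpha}-)$ with $S=T^{-\alpha}$.
Doob's inequality on the intervals $[e^k\cR,e^{k+1}\cR]$, $k\in\mathbb Z$, gives
\[
\sup_{u>0}\frac{|\cN(u)-u|}{\sqrt u\,(1+|\log(u/\cR)|)}=O_p(1).
\]
By \eqref{stable}, this bound and $\log S=O_p(1)$ persist under tilting, locally uniformly in the parameters.
This gives \eqref{typ}.

For \eqref{fit}, condition on $P=p$ and let $|t|\le2\tau_p$, $|\zeta|\le1$.
With independent Poisson$(\nu p_j)$ variables $\xi_j$, the product $\Xi=\prod_j\{1+t(1-\zeta^{\xi_j})\}$ has mean $G_p$.
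Its $j$-th factor has variance at most $4|t|^2(1-e^{-\nu p_j})$, and a mean of modulus at least $1-(1-e^{-\nu p_j})/2$.
Hence
\[
|G_p|\ge e^{-\nu},\qquad E|\Xi/G_p|^2\le\exp\{16|t|^2\Psi_p(\nu)\}\le e^{L/2}.
\]
If the samples were prolonged indefinitely and the sum over $k$ were not truncated, $\hat G$ would be an average of $s$ independent conditional expectations of $\Xi$.
Truncation changes $\hat G/G_p$ by at most $\sum_{k>n}(2\nu)^k/k!\le(2e\nu/n)^n\le s^{-1/2}$.
Thus $E|\hat G/G_p-1|\le Cs^{-1/4}$.
Cauchy's formula on $|t|=2\tau_p$, $|\zeta|=1$ gives such a bound for the mean of the supremum in \eqref{fit}.

It remains to prove a deterministic statement: if $(\alpha,p)$ and $(a,p')$ are $A$-admissible and $n$ is large, then $|a-\alpha|\le C\cR^{-1/2}$.
From now on constants may depend on $A$, and we write
\[
\Delta[\phi]=\sum_j\phi(p_j)-\sum_j\phi(p_j').
\]

\emph{Step 3: Laplace transforms.}
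At $t=0$, both $\hat G/G_p-1$ and $\hat G/G_{p'}-1$ are $o(1)$.
By Schwarz's lemma, both have modulus at most $1/2$ for $|t|\le\tau:=\min(\tau_p,\tau_{p'})/(8A)$ and $|\zeta|\le1/2$.
In this region \eqref{fit} gives $|\log(G_p/G_{p'})|\le4As^{-1/4}$.
Taking the coefficient of $t^k$, we get
\begin{equation}\label{pow}
\left|\Delta\left[\big(1-e^{-(1-\zeta)\nu x}\big)^k\right]\right|\le4Ak\tau^{-k}s^{-1/4}.
\end{equation}
By \eqref{typ}, $\Psi_p(\nu)\asymp\nu^\alpha$ and $\Psi_{p'}(\nu)\asymp\nu^a$.
By \eqref{pow} with $k=1$ and $\zeta=0$, these two numbers differ by at most a constant times the square root of the larger.
Therefore $|a-\alpha|\le C/\log n$.
It follows that $\cR_a\asymp\cR$, that $\tau^{-2}\le C(1+N/L)$, and that $x^a\asymp x^\alpha$ whenever $\log x=O(\log n)$.

Let $\ve>0$ be small, and define $d$, $r$ and $b$ by
\[
\begin{array}{llll}
d=\lceil\ve L\rceil,&r=1+\lfloor\ve L/\log(e+N/L)\rfloor,&b=16d/(r\nu)&\text{if }L\le N,\\[2pt]
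d=\lceil\ve m\rceil,&r=d,&b=(C_1/d)^{1/\alpha}&\text{if }L>N.
\end{array}
\]
By \eqref{typ}, we can choose $C_1\ge1$ independently of $\ve$ so that, in the second case and for large $n$, $p$ and $p'$ together have fewer than $d$ entries above $b$.
Until $\ve$ is fixed, constants do not depend on it.

Put $\rho=r\nu$.
Use $1-(1-z)^r=\sum_{k=1}^r(-1)^{k-1}\binom rkz^k$ with $z=1-e^{-(1-\zeta)\nu x}$.
Then \eqref{pow} gives, for $|u-\rho|\le\rho/2$,
\[
|\Psi_p(u)-\Psi_{p'}(u)|\le s^{-1/4}\{C(1+N/L)\}^{r/2}\le C\sqrt Ne^{C\ve L}s^{-1/4}.
\]
With $w=10d/\rho$, Cauchy's estimate at $u=\rho$ yields
\begin{equation}\label{mom}
|\Delta[x^le^{-\rho x}]|\le Cw^l\sqrt Ne^{C\ve L}s^{-1/4}\qquad(1\le l\le5d).
\end{equation}

\emph{Step 4: two test functions.}
Define the Fej\'er polynomial $\chi$ by
\[
\chi(b\sin^2\vartheta)=\left(\frac{\sin d\vartheta}{d\sin\vartheta}\right)^2.
\]
It has degree $d-1$ and all its roots are positive.
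Moreover,
\begin{equation}\label{grow}
\chi(-x)\le\exp\big(2d\,{\rm arsinh}\sqrt{x/b}\big)\qquad(x\ge0).
\end{equation}
If $L\le N$, let $Z=1$.
If $L>N$, let $Z(x)=\prod(1-x/z)$, where $z$ runs over $b$ and the entries of $p$ and $p'$ above $b$.
Put
\[
U=d^2/b,\qquad W(x)=e^{-\rho x}\chi(x)^4Z(x),\qquad\phi_i(x)=(Ux)^iW(x)\quad(i=1,2).
\]
The polynomial $e^{\rho x}\phi_i(x)=\sum_lc_lx^l$ has degree at most $5d$, no constant term, and alternating signs.
Hence
\[
\sum_l|c_l|w^l=(Uw)^i\chi(-w)^4Z(-w)\le\{C(1+w/b)\}^{Cd}\le Ce^{C\ve L}.
\]
For the last inequality, note that $w/b\le1$ if $L\le N$.
If $L>N$, use $w/b\le10(d/\nu^\alpha)^{1/\alpha}$ and \eqref{nu}.
By \eqref{mom}, we can now fix $\ve$ so that
\begin{equation}\label{close}
|\Delta[\phi_i]|\le C\sqrt N\le C\sqrt{\cR}\qquad(i=1,2).
\end{equation}
By \eqref{cases}, we also have $U^a\asymp U^\alpha\asymp\cR$ and $\rho\le CU$.

When $L>N$, redefine $W$ to be zero on $(b,\infty)$.
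This keeps $W$ continuous and does not change $\Delta[\phi_i]$.
We claim that $W\ge0$ and
\begin{equation}\label{window}
W(x)+|xW'(x)|\le C\min\{1,(Ux)^{-3}\},\qquad W(x)\ge c\ \text{ for }Ux\le1/2.
\end{equation}
On $[0,b]$ we have $\chi=\sin^2(d\vartheta)/(Ux)$, so $0\le\chi\le\min\{1,(Ux)^{-1}\}$ and $|x\chi'|\le2$.
There also $0\le Z\le1$ and $|xZ'|\le1$, the latter being the probability of exactly one success in independent trials with probabilities $x/z$.
For $x>b$ and $L\le N$, \eqref{grow} bounds $W+|xW'|$ by $C\rho xe^{-\rho x/2}$, and $(\rho x)^2\ge Ux\ge1$.
Finally, $Ux\le1/2$ implies $\chi\ge4/\pi^2$, $Z\ge1/2$ and $\rho x\le C$.
This proves \eqref{window}.

\emph{Step 5: identification of the index.}
By \eqref{window}, $|x\phi_i'(x)|\le C\min\{Ux,(Ux)^{-1}\}$.
Integrating \eqref{typ} against $\phi_i'$ gives
\[
\sum_j\phi_i(p_j)=S\alpha U^\alpha\int_0^\infty v^{i-1-\alpha}W(v/U)\,dv+O(\sqrt{\cR}),
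\]
and the main term is of order $\cR$.
The corresponding formula holds for $(a,p')$.
Let $\bar v(\gamma)$ be the mean of the density proportional to $v^{-\gamma}W(v/U)$.
Dividing the case $i=2$ by the case $i=1$ and using \eqref{close}, we obtain
\[
|\bar v(a)-\bar v(\alpha)|\le C\cR^{-1/2}.
\]
For $\gamma\in[1/A,1-1/A]$, this density is bounded below on $(0,1/2)$ by \eqref{window}.
If $v_1,v_2$ are independent variables with this density, then
\[
-\bar v'(\gamma)=\tfrac12E[(v_1-v_2)(\log v_1-\log v_2)]\ge c.
\]
Hence $|a-\alpha|\le C\cR^{-1/2}$.
\end{proof}

\section{Comparing the three samples}
Table \ref{tab} lists the regimes that follow from \eqref{defK} and \eqref{defR}.

\begin{table}[ht]
\centering
\caption{Sample (iii) as $n\to\infty$, with $L=1+\log s$}\label{tab}
\begin{tabular}{lll}
\hline
&one parameter&asymptotic value of $\cI_3$\\ \hline
(I)&$\log s=o(\log^2n)$&$(\log n)/\theta$\\
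(II)&$\log s\sim c\log^2n$&$(1+\sqrt{2c/\theta})(\log n)/\theta$\\
(III)&$\log^2n\ll\log s\le n^2/(2\theta)$&$\sqrt{2(\log s)/\theta^3}$\\
(IV)&$\log s\ge n^2/(2\theta)$&$n/\theta^2$\\ \hline
&two parameters&order of $\cR$\\ \hline
(V)&$L\le\log n$&$(nL)^\alpha$\\
(VI)&$\log n\le L\le n^\alpha$&$\{nL^2/\log(en^\alpha/L)\}^\alpha$\\
(VII)&$n^\alpha\le L\le n\log n$&$\{L/\log(eL/n^\alpha)\}^{1+2\alpha}$\\
(VIII)&$L\ge n\log n$&$n^{1+2\alpha}$\\ \hline
\end{tabular}
\end{table}

In the one-parameter model, the three answers have a common form.
To first order, $\theta^2\cI_1$ is the \emph{sum} of the numbers of species in the samples, and $\theta^2\cI_2$ is the number of species in their \emph{union}.
By Theorems \ref{thest} and \ref{thinfo}, $\theta^2\cI_3$ is the \emph{maximum} of the numbers of species.

In regime (I), treating the partitions as independent overstates the information by the full factor $s$.
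If $s\asymp n^c$, matching the species across samples multiplies the information by $1+c$ asymptotically.
Without matching, doubling the information of one sample requires $\log s\sim(\theta/2)\log^2n$.

For $\alpha$, Samples (i) and (ii) have information of orders $sn^\alpha$ and $(ns)^\alpha$ \citep{KMK}.
In regime (V), Sample (iii) therefore gives the same rate as one sample of size $n(1+\log s)$.

\section{Concluding remarks}
For samples from a common directing measure, reducing each sample to its own sufficient statistic can destroy most of the information.
The reason is that a partition of $n$ elements depends on the population only through $n$ power sums, in which the randomness of the larger frequencies hides the smaller ones.
We have kept the parameters fixed, so the range of growing $\theta$, where the reversal of \cite{TM} takes place, is not covered.
For $\alpha>0$ we have found the optimal rate but not the constant, and the estimator of Theorem \ref{thup} is not designed for computation.

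\appendix
\section{Appendix: The interpolation coefficients}
The following estimate was used in Step 2 of the proof of Theorem \ref{thlow}, whose notation we keep.

\begin{lem}\label{lagr}
Suppose that $\mu_{k_0}\ge4$, and condition on the three extra intervals being occupied.
Let the product defining $\Lambda_k$ run over the occupied intervals other than the given one.
Then $E[\Lambda_k]\le Ck^{-4}$.
\end{lem}

\begin{proof}
For an extra interval the product is at most $C\prod_{j\ge2}(1-3.6/j^2)^{-1}<\infty$.
Now consider $J_k$, and suppose first that every interval is occupied.
We have
\[
\prod_{j\le k_0,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2\,(k_0!)^2}{(k_0-k)!\,(k_0+k)!}\le2e^{-k^2/(2k_0)}.
\]
For $x_j\in J_j$ and $x_k\in J_k$, the ratio of $|1-x_k/x_j|^{-1}$ to $j^2/|j^2-k^2|$ is at most
\begin{align*}
&\left(1+\frac1{2j}\right)^2\left(1-\frac1{2(k-j)}\right)^{-1}&&(j<k),\\
&\left(1-\frac1{2(j-k)}\right)^{-1}\left(1+\frac1{2(j+k)}\right)^{-1}&&(j>k).
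\end{align*}
The products of these bounds are at most $Ck^{3/2}$ and $Ck^{1/2}$, respectively.
The extra intervals contribute a factor at most $Ck^{-6}$.
Thus $\Lambda_k\le Ck^{-4}e^{-k^2/(2k_0)}$ when every interval is occupied.

Omitting $J_j$ multiplies the product by $|1-x_k/x_j|$, which is at most $1$ for $j>k$ and at most $3(k/j)^2$ for $j<k$.
The omissions are independent, with probabilities $e^{-\mu_j}\le6\mu_j^{-3}\le6\mu_{k_0}^{-3}(j/k_0)^3$.
The mean of the resulting factor is at most
\[
\exp\Big\{\sum_{j<k}3(k/j)^2e^{-\mu_j}\Big\}\le\exp\big(18\mu_{k_0}^{-3}k^4/k_0^3\big)\le e^{k^2/(2k_0)},
\]
which gives the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barbour and Tavar\'e(2010)]{BT}
Barbour, A.~D. and Tavar\'e, S. (2010). Assessing molecular variability in cancer genomes. In \emph{Probability and Mathematical Genetics}, 91--111. Cambridge University Press.

\bibitem[Bismut(1983)]{B}
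Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{63}, 147--235.

\bibitem[da Silva et~al.(2023)]{SJMT}
da Silva, P.~H., Jamshidpey, A., McCullagh, P. and Tavar\'e, S. (2023). Fisher's measure of variability in repeated samples. \emph{Bernoulli} \textbf{29}.

\bibitem[da Silva et~al.(2022)]{SJT}
da Silva, P.~H., Jamshidpey, A. and Tavar\'e, S. (2022). Another view of sequential sampling in the birth process with immigration. arXiv:2210.07307.

\bibitem[Daskalakis and Papadimitriou(2015)]{DP}
Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields} \textbf{162}, 679--705.

\bibitem[Ewens(1972)]{E}
Ewens, W.~J. (1972). The sampling theory of selectively neutral alleles. \emph{Theoret. Popul. Biol.} \textbf{3}, 87--112.

\bibitem[Ewens et~al.(2007)]{ERLW}
Ewens, W.~J., RoyChoudhury, A., Lewontin, R.~C. and Wiuf, C. (2007). Two variance results in population genetics theory. \emph{Math. Popul. Stud.} \textbf{14}, 93--110.

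\bibitem[Fisher(1943)]{F}
Fisher, R.~A. (1943). A theoretical distribution for the apparent abundance of different species. \emph{J. Anim. Ecol.} \textbf{12}, 54--57.

\bibitem[Jana et~al.(2020)]{JPW}
Jana, S., Polyanskiy, Y. and Wu, Y. (2020). Extrapolating the profile of a finite population. arXiv:2005.10561.

\bibitem[Kingman(1975)]{K}
Kingman, J.~F.~C. (1975). Random discrete distributions. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{37}, 1--22.

\bibitem[Koriyama et~al.(2022)]{KMK}
Koriyama, T., Matsuda, T. and Komaki, F. (2022). Asymptotic mixed normality of maximum likelihood estimator for Ewens--Pitman partition. arXiv:2207.01949.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Pitman and Yor(1997)]{PY}
Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} \textbf{25}, 855--900.

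\bibitem[Tsukuda and Mano(2018)]{TM}
Tsukuda, K. and Mano, S. (2018). A reversal phenomenon in estimation based on multiple samples from the Poisson--Dirichlet distribution. arXiv:1802.00578.

\bibitem[Valiant and Valiant(2011)]{VV}
Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. 43rd ACM Symposium on Theory of Computing}, 685--694.

\bibitem[Wu and Yang(2019)]{WY}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} \textbf{47}, 857--883.
\end{thebibliography}

\end{document}
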